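\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{Ass}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\wf}{\widetilde{\mathbf{w}}}
\newcommand{\ws}{\overline{\mathbf{w}}^*}
\newcommand{\fbar}{\overline{f}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\RMS}{\mathrm{RMS}}
\newcommand{\TE}{\mathrm{TE}}
\newcommand{\FPTE}{\mathrm{FPTE}}

\title{The Tail of the Temporal Weights Determines the Mean-Square Tracking Error for Streaming Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

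\begin{document}
\maketitle

\begin{abstract}
A network that learns from streaming data tracks the minimizer of a temporally weighted average of past losses. For losses with condition number $\kappa$ and bounded minimizers, existing bounds on the fixed-point tracking error of decentralized gradient descent (DGD) scale as $\kappa^{3/2}g_0$, where $g_0$ is the weight of the newest sample. They do not distinguish a sliding window from exponential discounting. We ask whether a data stream can \emph{sustain} an error of this size, and show that the answer depends on how the oldest samples are forgotten. For every nonincreasing log-concave weighting kernel with long memory, the worst-case root-mean-square error scales as $\kappa^{3/2}\sqrt{g_0g_q}$, where $q$ is the age beyond which a fraction $1/\kappa$ of the weight remains. The upper and lower bounds agree up to an absolute constant. A sliding window is therefore worse than discounting with the same memory by a factor of order $\sqrt\kappa$, and discounted weights can be truncated without loss only after about $\ln\kappa$ time constants. The same law governs the best possible algorithm on any fixed network that a message cannot cross within one time step. For uniform weights, and for discounted weights in the long-memory limit, we also find the exact worst-case constant.
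\end{abstract}

\begin{IEEEkeywords}
Decentralized optimization, streaming data, temporal weighting, sliding window, tracking error, lower bounds.
\end{IEEEkeywords}

\section{Introduction}
Time-varying optimization studies how closely an iterative method can follow a moving minimizer \cite{Survey}. Guarantees are usually stated in terms of an assumed bound on the drift of that minimizer, and lower bounds are known in this generic model \cite{Madden}. When the objective is built from streaming data, the drift is no longer a free parameter. It results from the losses and from the rule by which they are weighted.

Ul Abrar, Michelusi, and Larsson developed this viewpoint for one agent \cite{Single} and for decentralized gradient descent (DGD) over a network \cite{Source}. Their follow-up \cite{Journal} covers vector parameters, general weighting kernels, and finite windows. They assume only that the sample losses are smooth and strongly convex, with condition number $\kappa$, and have bounded minimizers. From this they derive a drift of order at most $\kappa^{3/2}g_0$ per step, where $g_0$ is the weight of the newest sample. For nonincreasing kernels, no other feature of the weights enters their asymptotic bounds.

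Such a drift can occur because the minimizer of an average of losses may lie about $\sqrt\kappa$ times farther from the origin than the individual minimizers; see, e.g., \cite{Zamani}. A new sample then pulls it back quickly. The return, however, uses up the displacement that made the large drift possible. This raises the question studied here: \emph{how much drift and tracking error can a stream sustain on average over time, and how does this depend on the weights?}

We show that the answer is the quantity
\begin{align}
D\triangleq\kappa^{3/2}\sqrt{g_0\,g_q},
\label{eq:D}
\end{align}
where $g_s$ is the weight of a sample of age $s$ and $q$ is the upper $1/\kappa$-quantile of the ages. Theorem~\ref{thm:main} gives matching upper and lower bounds, proportional to $D$, on the root-mean-square (RMS) error of DGD. Theorem~\ref{thm:any} shows that no other algorithm avoids this dependence once communication causes a delay. For discounted weights, $D$ is of order $\kappa g_0$, so the peak error must be rare. For a sliding window, $D=\kappa^{3/2}g_0$, and a periodic stream of quadratic losses sustains it forever. Theorem~\ref{thm:exact} gives the exact constant for the two rules of \cite{Source}.

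Window shapes have been compared before in adaptive filtering, where the estimator is modeled as a linear filter acting on a stationary process \cite{Slock}, and through statistical risk under distribution drift \cite{Brock}. In online learning, forgetting factors are analyzed through regret \cite{Lamperski}, and windows and discounting can yield guarantees of the same form \cite{Russac}. The effect found here is driven by changing Hessians. To our knowledge, neither the law \eqref{eq:D} nor the $\sqrt\kappa$ separation has been observed. Our upper bounds combine three known tools: the penalty interpretation of DGD \cite{YLY}, the telescoping argument for follow-the-leader \cite{Kalai}, and the self-bounding property of smooth losses \cite{Srebro}. The main new ingredient is the stream that attains these bounds.

\paragraph*{Notation} Vectors and matrices are set in boldface, $\|\cdot\|$ is the Euclidean norm, and $x_+=\max\{x,0\}$. The letter $c$ stands for a positive absolute constant that may change between occurrences. We write $a\asymp b$ if $a/b$ lies between two such constants.

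\section{System Model}
We use the model of \cite{Source} in its vector form \cite{Journal}. A connected undirected graph $\mathcal G$ links $N$ agents. Its mixing matrix $\mat M$ is symmetric, satisfies $\mat M\bm 1=\bm 1$, and has eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N>-1$. At time $t\ge1$, agent $n$ receives a loss $\ell_{n,t}:\R^d\to\R$. For a stacked vector $\w=(\w_1,\dots,\w_N)\in\R^{Nd}$, let
\begin{align*}
f_t(\w)\triangleq\sum_{n=1}^N\ell_{n,t}(\w_n),\qquad
\fbar_t\triangleq\sum_{i=1}^t a_i(t)f_i,
\end{align*}
where the weights $a_i(t)\ge0$ sum to one. The target $\ws_t$ is the minimizer of $\fbar_t$ on the consensus subspace $\{\w_1=\dots=\w_N\}$.

Apart from the uniform rule $a_i(t)=1/t$, treated in Theorem~\ref{thm:exact}, the weights come from a kernel $g_0,g_1,\ldots\ge0$:
\begin{align*}
a_i(t)=\frac{g_{t-i}}{1-\Gamma_t},\qquad
\Gamma_s\triangleq\sum_{r\ge s}g_r,\qquad \Gamma_0=1 .
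\end{align*}
Thus $\Gamma_s$ is the steady-state weight of all samples of age at least $s$, and $1/g_0$ measures the memory length.

\section{Decentralized Gradient Descent and the Mean-Square Metric}
When the samples of time $t$ arrive, DGD \cite{Nedic} obtains $\w_t$ from $\w_{t-1}$ by $E$ applications of the map
\begin{align*}
\phi_t(\w)\triangleq(\mat M\otimes\mat I)\w-\eta\nabla\fbar_t(\w).
\end{align*}
Let $\wf_t$ be the fixed point of $\phi_t$. The tracking error, the fixed-point tracking error, and the drift are
\begin{gather*}
\TE(t)\triangleq\|\w_t-\ws_t\|,\qquad \FPTE(t)\triangleq\|\w_t-\wf_t\|,\\
\Delta_t\triangleq\|\wf_t-\wf_{t-1}\| .
\end{gather*}
The two errors differ by at most the bias $\|\wf_t-\ws_t\|$. This bias is bounded in \cite{Source} independently of the weights, and it is zero when all agents receive the same losses.

We measure a nonnegative sequence $y_t$ by
\begin{align*}
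\RMS(y)\triangleq\limsup_{T\to\infty}\Big(\frac1T\sum_{t\le T}y_t^2\Big)^{1/2}.
\end{align*}
For a stationary ergodic stream, $\RMS(\TE)$ is the steady-state level of the ensemble RMS error, which is the quantity plotted in the experiments of \cite{Source}.

\section{Tracking Error Analysis}
The first assumption collects the conditions of \cite{Source}. A stream that satisfies it is called \emph{admissible}.

\begin{Ass}\label{ass:loss}
Each $\ell_{n,t}$ is $L$-smooth and $\mu$-strongly convex, and its minimizer has norm at most $C$.
\end{Ass}

Set $\kappa\triangleq L/\mu$. Throughout, $0<\eta\le(1+\lambda_N)/(L+\mu)$. We use the following known result.

\begin{lemma}[\cite{MHT}; see also {\cite[Lemma 1]{Journal}}]\label{lem:contraction}
Each $\phi_t$ is Lipschitz with constant $1-\eta\mu$.
\end{lemma}

With $\alpha\triangleq(1-\eta\mu)^E$, it follows that
\begin{align}
\FPTE(t)\le\alpha\,\FPTE(t-1)+\alpha\Delta_t .
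\label{eq:rec}
\end{align}

\begin{Ass}\label{ass:kernel}
The kernel is nonincreasing and log-concave, i.e., $g_s^2\ge g_{s-1}g_{s+1}$ for $s\ge1$. Moreover, $\kappa g_0\le1/2$.
\end{Ass}

The index in \eqref{eq:D} is $q\triangleq\max\{s:\Gamma_s\ge1/\kappa\}$. Log-concavity gives $g_0g_{s+r}\le g_sg_r$. Summing over $r$, and then using $\Gamma_{s+1}=\Gamma_s-g_s$, we obtain
\begin{align}
g_s\ge g_0\Gamma_s,\qquad \Gamma_s\le(1-g_0)^s .
\label{eq:hazard}
\end{align}

It is convenient to extend the stream admissibly to times $i\le0$ and to replace $\fbar_t$ by $\sum_{s\ge0}g_sf_{t-s}$. This changes the weights by $2\Gamma_t\to0$ in total. Since the gradients are uniformly bounded on bounded sets, strong convexity and Lemma~\ref{lem:contraction} show that $\ws_t$, $\wf_t$, and $\w_t$ change by $o(1)$, uniformly over streams. A change of the initial point also has an $o(1)$ effect. No RMS value is affected, and we adopt this convention everywhere except in Theorem~\ref{thm:exact}.

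\subsection{Mean-square drift of the fixed point}
Subtract constants so that $\min\ell_{n,t}=0$. Smoothness gives
\begin{align}
\|\nabla f_i\|^2\le2Lf_i,\qquad f_i(\bm 0)\le U\triangleq NLC^2/2 .
\label{eq:self}
\end{align}
The fixed point $\wf_t$ minimizes the $\mu$-strongly convex function
\begin{align*}
J_t\triangleq\fbar_t+\Psi,\qquad
\Psi(\w)\triangleq\tfrac1{2\eta}\w^\top\big((\mat I-\mat M)\otimes\mat I\big)\w ,
\end{align*}
where $\Psi$ is convex and nonnegative. Hence $V_t\triangleq J_t(\wf_t)$ lies in $[0,U]$, and $\|\wf_t\|^2\le2U/\mu=\kappa NC^2$. The minimizer of $f_i$ has norm at most $C\sqrt N$, so
\begin{align}
f_i(\wf_t)\le4\kappa U\qquad\text{for all }i,t .
\label{eq:cap}
\end{align}

\begin{lemma}\label{lem:drift}
Under Assumptions~\ref{ass:loss} and~\ref{ass:kernel},
\begin{align*}
\RMS(\Delta)\le5C\sqrt N\,D .
\end{align*}
The same bound holds for $\|\ws_t-\ws_{t-1}\|$.
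\end{lemma}

\begin{proof}
For $s\ge1$ let $\delta_s\triangleq g_{s-1}-g_s\ge0$, so that $\sum_s\delta_s=g_0$ and $J_t-J_{t-1}=g_0f_t-\sum_s\delta_sf_{t-s}$. The loss added and the loss forgotten at time $t$ are
\begin{align*}
V_t^+\triangleq g_0f_t(\wf_t),\qquad V_t^-\triangleq\sum_{s\ge1}\delta_sf_{t-s}(\wf_t).
\end{align*}
Since $\nabla J_t(\wf_t)=\bm 0$, strong convexity, \eqref{eq:self}, and the Cauchy--Schwarz inequality give
\begin{align}
\mu^2\Delta_t^2\le\|\nabla(J_t-J_{t-1})(\wf_t)\|^2\le4Lg_0(V_t^++V_t^-).
\label{eq:drift}
\end{align}
Also $V_t=J_{t-1}(\wf_t)+V_t^+-V_t^-\ge V_{t-1}+V_t^+-V_t^-$. Therefore
\begin{align}
\sum_{t=1}^TV_t^+\le U+\sum_{t=1}^TV_t^- .
\label{eq:balance}
\end{align}

It remains to bound $V_t^-$. By \eqref{eq:cap}, the ages $s>q$ contribute at most $4\kappa Ug_q$. If $q\ge1$, let $\varrho\triangleq g_q/g_{q-1}$. Log-concavity gives $g_{q+r}\le\varrho^rg_q$, so $1-\varrho\le g_q/\Gamma_q\le\kappa g_q\le1/2$. For $1\le s\le q$ it also gives
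\begin{align*}
\delta_s/g_s\le1/\varrho-1\le2\kappa g_q .
\end{align*}
These ages thus contribute at most $2\kappa g_qV_t$, and $V_t^-\le6\kappa Ug_q$. Now \eqref{eq:drift} and \eqref{eq:balance} yield $\RMS(\Delta)^2\le24NC^2\kappa^3g_0g_q$.

For $\ws_t$, repeat the argument with all functions restricted to the consensus subspace.
\end{proof}

\begin{remark}
Inserting \eqref{eq:cap} directly into \eqref{eq:drift} recovers the pointwise bound of \cite{Source,Journal},
\begin{align}
\Delta_t\le4C\sqrt N\kappa^{3/2}g_0 .
\label{eq:peak}
\end{align}
The gain comes from \eqref{eq:balance}. New samples can keep arriving with a large loss only if a comparable loss keeps being forgotten.
\end{remark}

\subsection{A stream that sustains the drift}
\label{sec:construction}
We rescale so that $\mu=C=1$. Let $K\triangleq10^9$, suppose that $\kappa\ge K$, and set
\begin{align*}
\nu\triangleq\frac\kappa{16},\qquad
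b\triangleq\Big\lceil\frac K{\kappa g_q}\Big\rceil,\qquad
k\triangleq\Big\lceil\frac{64}{\kappa g_0}\Big\rceil .
\end{align*}
Let $p$ be the least power of two with $p\ge\max\{2,q/b\}$. Assumption~\ref{ass:kernel} and $qg_q\le1$ imply
\begin{align}
b\le\frac{2K}{\kappa g_q},\quad k\le\frac{65}{\kappa g_0},\quad 2k<b,\quad p\le\frac{2\kappa}K .
\label{eq:sizes}
\end{align}

Below, $I$ and $I'$ range over the dyadic intervals of $\{1,\dots,p\}$, that is, the intervals obtained by repeated halving. Put $\omega_I\triangleq|I|^{-1/2}$, except that $\omega_I\triangleq1$ for the full interval. For $\bx\in\R^p$ write $x(I)\triangleq\sum_{j\in I}x_j$ and $X\triangleq\sum_{j=1}^px_j$. The parameter is $(\bx,z)\in\R^{p+1}$, with
\begin{align}
\|(\bx,z)\|^2\triangleq\sum_I\omega_I\,x(I)^2+z^2 .
\label{eq:norm}
\end{align}
This is the usual Euclidean norm in a suitable basis. Inner products, gradients, and Hessians refer to \eqref{eq:norm}.

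For $b-q\le i\le pb$, call coordinate $j$ \emph{open} for sample $i$ if
\begin{align*}
jb-q\le i\le jb .
\end{align*}
Extend this pattern to all $i\in\mathbb Z$ with period $P\triangleq(p-1)b+q+1\le2pb$. An interval is \emph{closed} for sample $i$ if it contains no open coordinate. Every agent receives the loss
\begin{multline}
\ell_i(\bx,z)\triangleq\frac12\|(\bx,z)\|^2+\frac\nu2\sum_{I\text{ closed for }i}\omega_I\,x(I)^2\\
+\frac12\Big(X-\sqrt\nu\big(1+(-1)^iz\big)\Big)^2 .
\label{eq:loss}
\end{multline}

A single sample can cancel the last term by taking $z=\pm1$. Because the signs alternate, the weighted average cannot, and it pulls $X$ toward $\sqrt\nu$. At time $jb$, coordinate $j$ is the only one that is open for all samples of age at most $q$, and it absorbs this pull. The next $k$ samples penalize it and push it back. Meanwhile, the samples that penalize coordinate $j+1$ are being forgotten, which prepares the next push. The dyadic weights keep the pull from leaking into the other coordinates. With singletons alone, the leakage estimate would involve a harmonic sum and lose a logarithm.

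\begin{prop}\label{prop:swing}
The stream \eqref{eq:loss} is admissible, and its Hessians lie between $\mat I$ and $\frac\kappa4\mat I$. Let $\bu_t$ and $\mat H_t$ be the minimizer and Hessian of $\sum_sg_s\ell_{t-s}$. If $1\le j<p$ and $t_0\equiv jb\pmod P$, there is a unit vector $\bv$ with
\begin{align*}
\langle\bv,\bu_{t_0}-\bu_{t_0+k}\rangle\ge\sqrt\kappa/800
\end{align*}
and $\|\mat H_t\bv\|\le8$ for $t_0\le t\le t_0+k$.
\end{prop}

The minimizer thus moves far and fast in a direction of low curvature. The next lemma shows that gradient descent must lag behind any such motion.

\begin{lemma}\label{lem:lag}
Consider quadratic objectives with minimizers $\bu_t$ and Hessians $\mat I\preceq\mat H_t\preceq\frac1{2\eta}\mat I$. Let $\be_t$ be the iterate minus $\bu_t$ for gradient descent with $E$ steps per time index, and let $\tau=E\eta\le1/2$. Suppose that $\rho>0$, $B\ge1$, integers $t_0>k\ge1/\tau$, and a unit vector $\bv$ satisfy
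\begin{enumerate}
\item $|\langle\bv,\bu_{t_0+k}-\bu_{t_0}\rangle|\ge\rho$;
\item $\|\mat H_t\bv\|\le B$ for $t_0<t\le t_0+k$;
\item $\|\bu_t-\bu_{t-1}\|\le B\rho/k$ for all $t$.
\end{enumerate}
Then, for some $c_B>0$ that depends only on $B$,
\begin{align}
\sum_{|t-t_0|\le k}\|\be_t\|^2\ge\frac{c_B\,\rho^2}{\tau^2k}.
\label{eq:lag}
\end{align}
\end{lemma}
\noindent Both results are proved in the Appendix. They lead to the main theorem.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:kernel} hold. For every admissible stream in every dimension,
\begin{align}
\RMS(\FPTE)\le5\,\frac\alpha{1-\alpha}\,C\sqrt N\,D .
\label{eq:upper}
\end{align}
If $\kappa g_0\le E\eta\mu\le1/2$, then on every network there is an admissible periodic stream of quadratic losses, in a dimension $d\le\kappa$, for which
\begin{align}
\RMS(\TE)=\RMS(\FPTE)\ge c\,\frac\alpha{1-\alpha}\,C\sqrt N\,D .
\label{eq:lower}
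\end{align}
\end{theorem}

\begin{proof}
The bound \eqref{eq:upper} follows from \eqref{eq:rec}, Minkowski's inequality, and Lemma~\ref{lem:drift}.

For \eqref{eq:lower}, let $\mu=C=1$ and $\tau=E\eta$. Since $\alpha\le e^{-\tau}$, we have $\alpha/(1-\alpha)\le1/\tau$. Give all agents the same stream and the same initial point. DGD then consists of $N$ copies of gradient descent, and $\wf_t=\ws_t$. It suffices to show that $\RMS(\|\be\|)\ge cD/\tau$.

Suppose first that $\kappa\ge K$, and use \eqref{eq:loss}. As $\eta\le2/\kappa$, Proposition~\ref{prop:swing} gives the Hessian bounds and conditions 1 and 2 of Lemma~\ref{lem:lag}, with $\rho=\sqrt\kappa/800$. By \eqref{eq:peak} with $N=1$ and \eqref{eq:sizes}, the drift is at most $260\sqrt\kappa/k$. So condition 3 holds with $B=3\cdot10^5$. Finally, $k\ge1/(\kappa g_0)\ge1/\tau$. Each period contains $p-1\ge P/(4b)$ eligible times $t_0$. Their intervals $[t_0-k,t_0+k]$ are disjoint because $2k<b$. Hence
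\begin{align*}
\RMS(\|\be\|)^2\ge\frac{c\,\kappa}{\tau^2kb}\ge\frac{c\,\kappa^3g_0g_q}{\tau^2}.
\end{align*}

If $\kappa<K$, take $d=1$ and $\ell_i(w)=\frac12(w-\sigma_i)^2$, where $\sigma_i=\pm1$ alternates in blocks of length $k=\lceil2/g_0\rceil\ge1/\tau$. By \eqref{eq:hazard}, a block has weight at least $1-e^{-2}$ when it ends. The minimizer therefore moves by at least $1$ during each block, in steps of at most $2g_0\le6/k$. Lemma~\ref{lem:lag} applies at every block end with $\rho=1$ and $B=6$, and each $t$ occurs in at most three of the sums \eqref{eq:lag}. Thus $\RMS(\|\be\|)\ge cg_0/\tau\ge cK^{-3/2}D/\tau$.
\end{proof}

\begin{remark}
The condition $E\eta\mu\le1/2$ describes a limited budget and holds whenever $E\le\kappa/4$. Up to a constant, $\kappa g_0\le E\eta\mu$ is the range in which the error bound implied by \eqref{eq:rec} and \eqref{eq:peak} is smaller than the radius $C\sqrt{N\kappa}$ that contains all fixed points.
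\end{remark}

\begin{remark}
On the same streams, \eqref{eq:lag} gives $\limsup_t\TE(t)\ge c\frac\alpha{1-\alpha}C\sqrt N\kappa^{3/2}g_0$. In this range the peak bounds of \cite{Source,Journal} are therefore of the right order for every kernel. What the kernel controls is how often the peak can occur, namely a fraction of order $g_q/g_0$ of the time.
\end{remark}

\subsection{Arbitrary decentralized algorithms}
The dependence on $D$ is not specific to DGD. Consider any algorithm, possibly randomized, in which each agent knows all of its own past losses and exchanges messages with its neighbors in $E$ rounds per time step. Computation, memory, and message sizes are unrestricted.

\begin{theorem}\label{thm:any}
Let Assumption~\ref{ass:kernel} hold. Some algorithm achieves, on every admissible stream,
\begin{align*}
\RMS(\TE)\le5\lceil\operatorname{diam}(\mathcal G)/E\rceil\,C\sqrt N\,D .
\end{align*}
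Conversely, let $\mathcal A$ and $\mathcal B$ be sets of agents more than $E$ hops apart. There is a random admissible stream of quadratic losses, in a dimension $d\le\kappa$, on which every algorithm satisfies
\begin{align*}
\liminf_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\,\TE(t)^2\ge c\,|\mathcal A|\Big(\frac{|\mathcal B|}N\Big)^2C^2D^2 .
\end{align*}
\end{theorem}
\noindent The proof, given in the Appendix, combines \eqref{eq:loss} with the standard argument that information travels one hop per round \cite{Scaman}. On a fixed graph of diameter greater than $E$, the minimax RMS error is thus $CD$ up to factors that depend only on the graph.

\subsection{Specialization to common weighting strategies}
By \eqref{eq:hazard}, $g_0/\kappa\le g_q\le g_0$, so
\begin{align*}
\kappa g_0\le D\le\kappa^{3/2}g_0 .
\end{align*}
To evaluate $D$, note that $1/\kappa\le\Gamma_q\le1/\kappa+g_0\le3/(2\kappa)$.

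\subsubsection{Sliding and tapered windows}
If $g_s=1/m$ for $s<m$, then $g_q=g_0$ and $D=\kappa^{3/2}g_0$, the largest possible value. More generally, let $g_s\propto(m-s)^r$ for $s<m$, with $r\ge0$ fixed. Then $\Gamma_s\asymp(1-s/m)^{r+1}$, and
\begin{align*}
D\asymp\kappa^{1+\frac1{2r+2}}\,g_0,
\end{align*}
with constants depending on $r$. Every exponent in $(1,3/2]$ occurs. A linear taper gives $5/4$.

\subsubsection{Truncated discounting}
Let $g_s\propto\gamma^s$ for $s<m$, as proposed in \cite{Journal}. Then $g_q/g_0=\gamma^m+(1-\gamma^m)\Gamma_q$, and
\begin{align*}
D\asymp\kappa g_0\sqrt{1+\kappa\gamma^m}.
\end{align*}
Truncation costs only a constant factor if and only if $\gamma^m=\mathcal O(1/\kappa)$. The window must therefore span $\ln\kappa-\mathcal O(1)$ time constants, although one time constant suffices to preserve the order of \eqref{eq:peak}.

\subsubsection{Uniform and discounted weights}
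For $g_s=(1-\gamma)\gamma^s$ we have $g_q=g_0\Gamma_q$ and $D\asymp\kappa g_0$, the smallest possible order. For this rule and the uniform rule, the constant can be found exactly, with no restriction on $E$.

\begin{theorem}\label{thm:exact}
Fix the network, $\eta$, $E$, and any $d\ge1$, and let
\begin{align*}
R\triangleq\frac\alpha{1-\alpha}\,\kappa C\sqrt N .
\end{align*}
Under uniform weights,
\begin{align*}
\sup\ \limsup_{T\to\infty}\frac1{\ln T}\sum_{t\le T}\frac{\big(t\,\FPTE(t)\big)^2}t=R^2,
\end{align*}
where the supremum is over admissible streams. Under discounted weights with $\gamma>1/2$, every admissible stream satisfies $\RMS(\FPTE)\le(1-\gamma)R/\sqrt{2\gamma-1}$, and
\begin{align*}
\lim_{\gamma\to1}\ \sup\frac{\RMS(\FPTE)}{1-\gamma}=R .
\end{align*}
\end{theorem}
\noindent The proof is in the Appendix. The constant obtained from the pointwise drift bounds of \cite{Source} is $4\sqrt\kappa\,R$.

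\section{Conclusion}
The newest weight determines the peak tracking error, while the mean-square error also depends on the weight at the $1/\kappa$ tail of the kernel. Among nonincreasing log-concave kernels with a given memory, exponential discounting is the easiest to track and the sliding window is the hardest, with a gap of order $\sqrt\kappa$. These are worst-case statements about tracking each rule's own minimizer. The absolute constants in the lower bounds of Theorems~\ref{thm:main} and~\ref{thm:any} are very small, and we have not measured the gap numerically. Our window construction uses a dimension proportional to $\kappa$. For $d=1$, the common minimizer stays in $[-C,C]$ and drifts by at most $4C\kappa g_0$ for every nonincreasing kernel. The size of the gap in a fixed dimension $d\ge2$, and for kernels that are not log-concave, remains open.

\appendix
\begin{proof}[Proof of Proposition~\ref{prop:swing}]
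Since $X^2+z^2\le\|(\bx,z)\|^2$, the three terms of \eqref{eq:loss} have Hessians of norm at most $1$, $\nu$, and $1+\nu$. These sum to at most $\kappa/4$. Moreover, $\ell_i\ge\frac12\|\cdot\|^2$ and $\ell_i(\bm 0,(-1)^{i+1})=\frac12$. The minimizer of $\ell_i$ therefore has norm at most $1$.

\emph{Step 1: the weighted objective.}
Let $\pi_I(t)$ be the total weight at time $t$ of the samples for which $I$ is closed. Let $\chi_t\triangleq\sum_sg_s(-1)^{t-s}$. Then $|\chi_t|\le g_0$, and $|\chi_t|$ does not depend on $t$. Twice the weighted objective equals
\begin{multline}
\sum_I\omega_I(1+\nu\pi_I)x(I)^2+(X-\sqrt\nu)^2\\
-2\chi_t\sqrt\nu\,z\,(X-\sqrt\nu)+(1+\nu)z^2 .
\label{eq:weighted}
\end{multline}
Minimizing over $z$ replaces the last three terms by $\theta(X-\sqrt\nu)^2$, where $\theta\triangleq1-\chi_t^2\nu/(1+\nu)\in[1/2,1]$ is constant in $t$. Write $\bu_t=(\bx,z)$. Comparison with $\bx=\bm 0$ and stationarity in $x_j$ give
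\begin{gather}
\sum_I\omega_I\,\nu\pi_I\,x(I)^2\le\nu,\label{eq:energy}\\
\sum_{I\ni j}\omega_I(1+\nu\pi_I)x(I)+\theta X=\theta\sqrt\nu .\label{eq:stat}
\end{gather}
By periodicity we may take $t_0=jb$. Fix $t\in[t_0,t_0+k]$. The samples of ages $0,\dots,q$ then have indices in $[b-q,pb]$.

\emph{Step 2: intervals away from $j$.}
Let $I$ be at distance $r\ge1$ from $j$, and consider an age $s\le q$. If $I$ lies to the left of $j$, it is closed whenever $s<rb$. If it lies to the right, it is closed whenever $s>q-(rb-k)$. So $I$ is closed either for all of the ages $0,\dots,q$, or for at least $rb/2$ of them. In the first case $\pi_I\ge1-1/\kappa\ge1/2$. In the second, $\pi_I\ge rbg_q/2\ge rK/(2\kappa)$. Since $r<p\le2\kappa/K$, both cases give $\pi_I\ge rK/(4\kappa)$, that is,
\begin{align}
\nu\pi_I\ge rK/64 .
\label{eq:stiff}
\end{align}

We now use a Whitney decomposition. Let $\mathcal W$ consist of the maximal dyadic intervals whose distance from $j$ is at least their length. These partition $\{1,\dots,p\}\setminus\{j\}$. The parent of $I\in\mathcal W$ is at distance less than $2|I|$ from $j$, which leaves at most three parents of each length. So $\mathcal W$ has at most six members of each length. Let $S\triangleq\sum_{I\in\mathcal W}|x(I)|$. The Cauchy--Schwarz inequality, \eqref{eq:energy}, and \eqref{eq:stiff} give
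\begin{align*}
S^2\le\nu\sum_{I\in\mathcal W}\frac1{\omega_I\nu\pi_I}
\le\frac{384\,\nu}K\sum_{l\ge0}2^{-l/2}\le\frac\nu{400^2}.
\end{align*}

\emph{Step 3: intervals containing $j$.}
If $j\in I'\subset I$, then $I\setminus I'$ is a union of members of $\mathcal W$. Hence the numbers $x(I)$ with $I\ni j$, which include $x_j$ and $X$, differ from each other by at most $S$. By \eqref{eq:stat}, one convex combination of these numbers is $\theta\sqrt\nu/h_t$, where
\begin{align*}
h_t\triangleq\theta+\sum_{I\ni j}\omega_I\big(1+\nu\pi_I(t)\big).
\end{align*}
Let $\Omega\triangleq\sum_{I\ni j}\omega_I\in[1,4.5]$. With $\bm 1_j$ the $j$-th coordinate vector, $\bv\triangleq(\bm 1_j,0)/\sqrt\Omega$ is a unit vector, and $\langle\bv,\bu_t\rangle/\sqrt\Omega$ is another convex combination. Therefore
\begin{align}
\Big|y-\frac{\theta\sqrt\nu}{h_t}\Big|\le\frac{\sqrt\nu}{400}
\quad\text{for }y\in\Big\{x_j,\frac{\langle\bv,\bu_t\rangle}{\sqrt\Omega}\Big\}.
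\label{eq:approx}
\end{align}

An interval $I\ni j$ can be closed only for samples that are newer than $t_0$ or have age above $q$. Thus
\begin{align}
\pi_I(t)\le(t-t_0)g_0+1/\kappa,\qquad \nu\pi_I(t)\le5,
\label{eq:soft}
\end{align}
where the second bound uses \eqref{eq:sizes}. In particular, $h_{t_0}\le\theta+\Omega+1$. At time $t_0+k$, the singleton $\{j\}$ is closed for the $k$ newest samples. By \eqref{eq:hazard} and $kg_0\le1$, their weight is at least $kg_0/2\ge32/\kappa$. Hence $h_{t_0+k}\ge\theta+\Omega+2$, and
\begin{align*}
\frac\theta{h_{t_0}}-\frac\theta{h_{t_0+k}}\ge\frac12\Big(\frac1{6.5}-\frac1{7.5}\Big)\ge\frac1{100}.
\end{align*}
With \eqref{eq:approx}, this gives $\langle\bv,\bu_{t_0}-\bu_{t_0+k}\rangle\ge\sqrt\nu/200=\sqrt\kappa/800$.

\emph{Step 4: curvature along $\bv$.}
By \eqref{eq:weighted}, for any unit vector $(\bx',z')$ the quantity $\sqrt\Omega\,\langle\mat H_t\bv,(\bx',z')\rangle$ equals
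\begin{align*}
\sum_{I\ni j}\omega_I(1+\nu\pi_I)x'(I)+X'-\chi_t\sqrt\nu\,z' .
\end{align*}
By \eqref{eq:soft} and $g_0\sqrt\nu\le1$, this is at most $6\sqrt\Omega+2$. So $\|\mat H_t\bv\|\le8$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lag}]
Let $\bd_t\triangleq\bu_t-\bu_{t-1}$, $\by_t\triangleq\be_{t-1}-\bd_t$, and $\mat T_t\triangleq(\mat I-\eta\mat H_t)^E$. Then $\be_t=\mat T_t\by_t$, so
\begin{align}
\bd_t=\be_{t-1}-\be_t-(\mat I-\mat T_t)\by_t .
\label{eq:identity}
\end{align}
Fix $t\in(t_0,t_0+k]$. Split $\bv=\bv'+\bv''$, where $\bv'$ is the projection of $\bv$ on the eigenspaces of $\mat H_t$ with eigenvalue $h\le2B^2$. Condition 2 gives $\|\bv''\|\le1/(2B)$. Since $0\le1-(1-\eta h)^E\le\min\{1,\tau h\}$ for every eigenvalue $h$, we have $\|(\mat I-\mat T_t)\bv''\|\le\min\{1/(2B),\tau B\}$. With condition 3,
\begin{align*}
|\langle\bv'',(\mat I-\mat T_t)\by_t\rangle|\le\tau B\|\be_{t-1}\|+\rho/(2k).
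\end{align*}
For $h\le2B^2$, the bounds $\eta h\le1/2$ and $\tau\le1/2$ give $(1-\eta h)^{-E}-1\le e^{2\tau h}-1\le2\tau he^{2B^2}$. Hence
\begin{align*}
|\langle\bv',(\mat I-\mat T_t)\by_t\rangle|
&=|\langle(\mat T_t^{-1}-\mat I)\bv',\be_t\rangle|\\
&\le2\tau Be^{2B^2}\|\be_t\| .
\end{align*}
Let $Z\triangleq\sum_{|t-t_0|\le k}\|\be_t\|$. Take the inner product of \eqref{eq:identity} with $\bv$ and sum over $t_0<t\le t_0+k$. Condition 1 yields
\begin{align*}
\rho/2\le\|\be_{t_0}\|+\|\be_{t_0+k}\|+3\tau Be^{2B^2}Z .
\end{align*}

To bound the two endpoint terms, note that $\|\be_t\|\le\|\be_{t-r}\|+rB\rho/k$. Averaging over the integers $0\le r\le k/(8B)$ bounds each endpoint term by $8BZ/k+\rho/8\le8B\tau Z+\rho/8$. Thus $\rho/4\le19Be^{2B^2}\tau Z$. Since $Z$ has at most $3k$ terms, the Cauchy--Schwarz inequality gives \eqref{eq:lag}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
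For the upper bound, the agents forward all losses they know. With $r=\lceil\operatorname{diam}(\mathcal G)/E\rceil$, they can output $\ws_{t-r}$ at time $t$. Lemma~\ref{lem:drift} and Minkowski's inequality give the claim.

For the lower bound, let $\mu=C=1$ and $\zeta\triangleq|\mathcal B|/N$. Let $\xi_i\in\{0,1\}$ be independent fair bits, where $\xi_i$ enters only the time-$i$ losses of the agents in $\mathcal B$. Condition on all bits except $\xi_t$ and on the randomness of the algorithm. The time-$t$ output of an agent in $\mathcal A$ is then fixed. If $\bu$ and $\bu'$ are the common minimizers for $\xi_t=0$ and $\xi_t=1$, the conditional mean of $\TE(t)^2$ is at least
\begin{align}
|\mathcal A|\,\|\bu'-\bu\|^2/4 .
\label{eq:twopoint}
\end{align}

If $\kappa<K$, give $\mathcal B$ the scalar losses $\frac12(w-\xi_i)^2$ and the other agents $\frac12w^2$. Then $\|\bu'-\bu\|=\zeta g_0\ge K^{-3/2}\zeta D$ at every time, which suffices.

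If $\kappa\ge K$, use \eqref{eq:loss}. For $1\le j<p$ and $i\in(jb,jb+k]$ modulo $P$, add $\xi_i\nu x_j^2/2$ to the losses in $\mathcal B$. The Hessians have norm at most $2+3\nu\le\kappa$, and the bound on the sample minimizers is unchanged. The network average still has the form \eqref{eq:weighted}. Since $\{j\}$ is already closed for the modified samples, each $\pi_I$ is multiplied by a factor in $[1,2]$. Hence \eqref{eq:stiff} and \eqref{eq:approx} remain valid, and the second bound in \eqref{eq:soft} becomes $\nu\pi_I\le10$. For $t\in(jb,jb+k]$ modulo $P$ and all values of the bits, it follows that
\begin{align*}
h_t\le51,\qquad x_j\ge\sqrt\nu/200,\qquad\|\mat H_t\bv\|\le13 .
\end{align*}
Changing $\xi_t$ from $0$ to $1$ adds $\zeta g_0\nu x_j^2/2$ to the objective. With $\mat H_t$ the Hessian for $\xi_t=0$, stationarity of $\bu'=(\bx',z')$ along $\bv$ reads
\begin{align*}
\langle\mat H_t\bv,\bu'-\bu\rangle=-\zeta g_0\nu x_j'/\sqrt\Omega .
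\end{align*}
So $\|\bu'-\bu\|\ge c\,\zeta\kappa^{3/2}g_0$. Such times have density at least $k/(4b)\ge cg_q/g_0$, and \eqref{eq:twopoint} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Both rules satisfy $J_t=(1-\beta_t)J_{t-1}+\beta_t(f_t+\Psi)$, with $\beta_t=1/t$ or $\beta_t=(1-\gamma)/(1-\gamma^t)$. Evaluating at $\wf_t$ gives
\begin{align}
\beta_tf_t(\wf_t)\le V_t-V_{t-1}+\beta_tU .
\label{eq:shrink}
\end{align}
Let $\bd_t\triangleq\wf_t-\wf_{t-1}$ and $\Psi_t\triangleq\Psi(\wf_t)\in[0,U]$. By strong convexity and $\nabla J_t(\wf_t)=\bm 0$,
\begin{align*}
(1-\beta_t)\mu\Delta_t^2
&\le-\beta_t\langle\nabla f_t(\wf_t)+\nabla\Psi(\wf_t),\bd_t\rangle\\
&\le\kappa\beta_t^2f_t(\wf_t)+\tfrac\mu2\Delta_t^2-\beta_t(\Psi_t-\Psi_{t-1}).
\end{align*}
The second step uses Young's inequality, \eqref{eq:self}, and the convexity of $\Psi$. Divide by $\mu\beta_t/2$, insert \eqref{eq:shrink}, and sum. The terms in $V_t$ and $\Psi_t$ telescope, leaving
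\begin{align*}
\sum_{t=2}^T(1-2\beta_t)\frac{\Delta_t^2}{\beta_t}\le\kappa^2C^2N\sum_{t=2}^T\beta_t+\mathcal O(1).
\end{align*}
Now divide \eqref{eq:rec} by $\sqrt{\beta_t}$ and apply Minkowski's inequality. Since $\beta_{t-1}/\beta_t\to1$, and $1-2\beta_t$ tends to $1$ or $2\gamma-1$, both upper bounds follow.

For the lower bounds it suffices to take $d=1$, since further coordinates can be given the loss $\frac\mu2\|\cdot\|^2$. Fix $\epsilon\in(0,C)$ and an integer $k$, and let $\sigma_t=\pm1$ alternate in blocks of length $k$. Give all agents the same initial point and the loss
\begin{align*}
\ell_t(w)=\frac\mu2w^2+\frac{L-\mu}2(|w|-\epsilon)_+^2-\mu A\sigma_tw,
\end{align*}
where $A\triangleq C+(\kappa-1)(C-\epsilon)$. Its minimizer is $\sigma_tC$, so the stream is admissible.

The weights $a_i(t)$ are nondecreasing in $i$, so Abel summation gives $|\sum_ia_i(t)\sigma_i|\le k\beta_t$. Take $t$ large and, in the discounted case, $\gamma$ close to $1$. The common minimizer is then $u_t=A\sum_ia_i(t)\sigma_i\in[-\epsilon/2,\epsilon/2]$, and
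\begin{align*}
u_t-u_{t-1}=A\beta_t\big(\sigma_t+\mathcal O(k\beta_t)\big).
\end{align*}
By \eqref{eq:rec}, each agent's error $e_t$ is eventually $\mathcal O(\beta_t)$, with a constant independent of $\gamma$. All inner iterates therefore stay in $[-\epsilon,\epsilon]$, where the curvature is exactly $\mu$. Thus $e_t=\alpha(e_{t-1}-u_t+u_{t-1})$, and
\begin{align*}
e_t/\beta_t=-A\sum_{s\ge0}\alpha^{s+1}\sigma_{t-s}+o(1)
\end{align*}
as $t\to\infty$, followed by $\gamma\to1$ in the discounted case. At the $r$-th time of a block, the sum has magnitude at least $(1-2\alpha^r)\alpha/(1-\alpha)$. Both averages in the theorem give the positions $r=1,\dots,k$ equal weight in the limit. Letting $k\to\infty$ and then $\epsilon\to0$, so that $A\to\kappa C$, gives the constant $R$.
\end{proof}

\begin{thebibliography}{16}
\bibitem{Survey} A. Simonetto, E. Dall'Anese, S. Paternain, G. Leus, and G. B. Giannakis, ``Time-varying convex optimization: Time-structured algorithms and applications,'' \emph{Proc. IEEE}, vol. 108, no. 11, 2020.
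\bibitem{Madden} L. Madden, S. Becker, and E. Dall'Anese, ``Bounds for the tracking error of first-order online optimization methods,'' \emph{J. Optim. Theory Appl.}, vol. 189, 2021.
\bibitem{Single} M. F. Ul Abrar, N. Michelusi, and E. G. Larsson, ``Time-varying optimization for streaming data via temporal weighting,'' arXiv:2510.13052, 2025.
\bibitem{Source} M. F. Ul Abrar, N. Michelusi, and E. G. Larsson, ``Decentralized time-varying optimization for streaming data via temporal weighting,'' arXiv:2605.06971, 2026.
\bibitem{Journal} M. F. Ul Abrar, N. Michelusi, and E. G. Larsson, ``Distributed optimization with streaming data: A temporal weighting perspective,'' arXiv:2608.09565, 2026.
\bibitem{Zamani} M. Zamani, F. Glineur, and J. M. Hendrickx, ``On the set of possible minimizers of a sum of convex functions,'' \emph{IEEE Control Syst. Lett.}, 2024.
\bibitem{Slock} T. Sadiki, M. Triki, and D. T. M. Slock, ``Window optimization issues in recursive least-squares adaptive filtering and tracking,'' in \emph{Proc. Asilomar Conf. Signals, Syst., Comput.}, 2004.
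\bibitem{Brock} T. Brock and T. Nagler, ``Fast rates for nonstationary weighted risk minimization,'' arXiv:2602.05742, 2026.
\bibitem{Lamperski} J. Yuan and A. Lamperski, ``Trading-off static and dynamic regret in online least-squares and beyond,'' arXiv:1909.03118, 2019.
\bibitem{Russac} Y. Russac, L. Faury, O. Capp\'e, and A. Garivier, ``Self-concordant analysis of generalized linear bandits with forgetting,'' arXiv:2011.00819, 2020.
\bibitem{YLY} K. Yuan, Q. Ling, and W. Yin, ``On the convergence of decentralized gradient descent,'' \emph{SIAM J. Optim.}, vol. 26, no. 3, 2016.
\bibitem{Kalai} A. Kalai and S. Vempala, ``Efficient algorithms for online decision problems,'' \emph{J. Comput. Syst. Sci.}, vol. 71, no. 3, 2005.
\bibitem{Srebro} N. Srebro, K. Sridharan, and A. Tewari, ``Smoothness, low noise and fast rates,'' in \emph{Proc. NeurIPS}, 2010.
\bibitem{Nedic} A. Nedi\'c and A. Ozdaglar, ``Distributed subgradient methods for multi-agent optimization,'' \emph{IEEE Trans. Autom. Control}, vol. 54, no. 1, 2009.
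\bibitem{MHT} E. G. Larsson and N. Michelusi, ``Unified analysis of decentralized gradient descent: A contraction mapping framework,'' \emph{IEEE Open J. Signal Process.}, 2025.
\bibitem{Scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' in \emph{Proc. ICML}, 2017.
\end{thebibliography}

\end{document}
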